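# The price of skipping the MAP search in Laplace-based importance sampling: a golden-ratio law for the expected information gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplace-based importance sampling for the expected information gain solves one optimization problem per outer sample. This search disappears if the Gaussian sampling density is centered at the parameter that generated the data, a shortcut that has been both discouraged and advocated. We determine its cost. For every linear Gaussian model with $d$ parameters, the bias with $M$ inner samples is asymptotic to $c_dM^{-1/\varphi}(\log M)^{d/2-1}$, where $\varphi$ is the golden ratio and $c_d$ is explicit. Up to logarithms, the optimal work is $\mathrm{TOL}^{-2-\varphi}$, and the antithetic multilevel method only reduces it to $\mathrm{TOL}^{-1-\varphi}$. Under a mild growth condition, no nonlinear forward model has a better bias exponent, at any noise level. For regular identifiable models and small noise, the linear law holds with the same constant. Finally, one Gauss–Newton step combined with a suitable Student density gives these models a bias of order $1/(MN_e)$, uniformly in $M$ and in the number $N_e$ of repeated experiments. The estimator that performs the full search can fail this bound.

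*Keywords:* Bayesian experimental design, Expected information gain, Laplace approximation, Importance sampling, Heavy tails.

*AMS subject classification:* 62K05, 65C05, 60F10.

## 1. Introduction

This work studies where the inner sampling density of a double-loop Monte Carlo (DLMC) estimator of the expected information gain should be centered. The classical analysis [1] gives a bias of order $1/M$ for $M$ inner samples, and hence work of order $\mathrm{TOL}^{-3}$ for a tolerance $\mathrm{TOL}$. Drawing the inner samples from a Laplace approximation of the posterior can reduce the constant greatly [2, 3]. In the resulting DLMCIS method of Beck, Dia, Espath, Long and Tempone [3], a handful of inner samples often suffices, whereas locating the maximum a posteriori (MAP) estimate takes about 30 forward solves per outer sample.

An obvious shortcut is to center the Gaussian at the outer sample itself. Beck et al. found this inefficient in numerical tests [3, Section 5.1], and the warning is repeated in [4, Remark 1]. Englezou, Waite and Woods [5], on the other hand, use this center in their approximate Laplace importance sampling. To our knowledge, nobody has asked whether the shortcut changes the constant or the rate.

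The existing theory does not decide the question. The bias constant in [3, 4] is half the mean variance of the normalized importance weights. The $\mathrm{TOL}^{-2}$ bound of Goda, Hironaka and Iwamoto [6] for multilevel Monte Carlo requires a weight moment of order greater than two. Laplace-based importance sampling has been analyzed for small noise in [7, 8], but at the MAP estimate, and the $\chi^2$ bound of order $1/N_e$ in [8] assumes that the Laplace approximation dominates the posterior tails.

We show that the rate changes. The outer sample is an exact posterior draw, so it usually lies within a few standard deviations of the mode. Its rare excursions nevertheless give the weights the tail index $\varphi=(1+\sqrt5)/2<2$. We obtain the exact asymptotic bias for linear models, prove that nonlinearity cannot improve the exponent, and show that even the constant is model-independent for small noise.

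We also give an estimator that needs no search. Its ingredients are known: a single Newton-type step from the outer sample is used in [6], and Student sampling densities are classical [9]. The new point is that, with about $\sqrt{N_e}$ degrees of freedom, they give bounds uniform in $M$ and $N_e$, with no assumption on the weights.

Section 2 sets up the problem and gives a bias estimate that needs no second moment. Section 3 treats the sample-centered estimator, and Section 4 the Gauss–Newton estimator. Section 5 works out two examples. The proofs are in the appendices.

## 2. Optimal Bayesian experimental design

### 2.1. Problem setting

For a fixed design, the data $Y=(y_1,\dots,y_{N_e})$ follow

$$y_i=g(\theta)+\epsilon_i,\qquad g\in C^2(\mathbb R^d;\mathbb R^q),$$

and $\bar y$ denotes their average. The prior $\pi$ and the i.i.d. errors are Gaussian and independent. After affine changes of variables, $\theta\sim\mathcal N(0,\mathrm{Id})$ and $\epsilon_i\sim\mathcal N(0,\mathrm{Id})$. An exact evaluation of $g$ costs one unit, and the Jacobian $J=\nabla g$ costs a fixed number $N_{jac}$ of units. The Laplace covariance of [3] is

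$$\Sigma(\theta)=\big(\mathrm{Id}+N_eJ(\theta)^TJ(\theta)\big)^{-1}.$$

For nonlinear models we use one of two assumptions. The second implies the first.

**(A)** For every $\delta>0$, the function $(|\nabla g(\theta)|+|\nabla^2g(\theta)|)e^{-\delta|\theta|^2}$ is bounded.

**(B)** The derivatives $\nabla g$ and $\nabla^2g$ are bounded, and $|g(\theta)-g(\theta')|\ge c|\theta-\theta'|$ for some $c>0$ and all $\theta,\theta'$.

We write $\log^-x=\max(0,-\log x)$. The symbol $\asymp$ means equality up to constant factors, and the positive constants $c,C$ may change from line to line.

### 2.2. Estimators of the expected information gain

The expected information gain is $I=\mathbb E\log(p(Y|\theta)/p(Y))$. Given independent outer samples $(\theta_n,Y_n)$ from the model and inner samples $\tilde\theta_{n,m}$ from a density $\tilde\pi_n$, it is estimated by

$$\mathcal I=\frac1N\sum_{n=1}^N\log\frac{p(Y_n|\theta_n)}{\frac1M\sum_{m=1}^Mp(Y_n|\tilde\theta_{n,m})\,\pi(\tilde\theta_{n,m})/\tilde\pi_n(\tilde\theta_{n,m})}.\tag{1}$$

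DLMCIS takes $\tilde\pi_n=\mathcal N(\hat\theta_n,\Sigma(\hat\theta_n))$, where $\hat\theta_n$ is the MAP estimate.

Let $(\theta_0,Y)$ be a generic outer sample, and let $\mathbb E_0$ denote expectation conditional on it. The normalized weights $w_m=\pi(\tilde\theta_m|Y)/\tilde\pi(\tilde\theta_m)$ are conditionally i.i.d. copies of a variable $w$ with $\mathbb E_0w=1$. If $\bar w_M$ is their average, the bias of (1) is

$$B(M)=\mathbb E[\mathcal I]-I=\mathbb E[-\log\bar w_M]\ge0.$$

As in [3], the optimal setting minimizes the work over the sample sizes and over $\kappa\in(0,1)$, subject to

$$\mathbb V[\mathcal I]\le(\kappa\,\mathrm{TOL}/C_\alpha)^2,\qquad B(M)\le(1-\kappa)\,\mathrm{TOL},\tag{2}$$

where $C_\alpha$ is a fixed normal quantile. We put $C_1=\mathbb V[\log(p(Y|\theta_0)/p(Y))]$.

We also consider the antithetic multilevel estimator of [6]. Let $\bar w'_M$ be a conditionally independent copy of $\bar w_M$, and set

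$$\Delta_M=\log\frac{\bar w_M+\bar w'_M}2-\frac{\log\bar w_M+\log\bar w'_M}2 .$$

This quantity is computable because $p(Y)$ cancels. The multilevel estimator starts from (1) with one inner sample and subtracts independent sample averages of $\Delta_1,\Delta_2,\Delta_4,\dots,\Delta_{M/2}$. Its bias is $B(M)$.

### 2.3. The bias without a second moment

Define

$$f(x)=1-\frac{\log(1+x)}x=\int_0^1\frac{tx}{1+tx}\,dt.$$

This function is increasing and concave, and $\frac14\min(x,1)\le f(x)\le\min(x,1)$.

**Lemma 1.** *Let $w>0$ have mean one, let $\bar w_M$ be the average of $M\ge2$ independent copies, and put $a=\mathbb E[wf(w/M)]$. With an absolute constant $C$,*

$$a-\frac3M\le\mathbb E[-\log\bar w_M]\le a+Ca^2\big(\log M+\mathbb E\log^-w\big),\qquad\mathbb P(\bar w_M<\tfrac14)\le Ca^4 .$$

The proof is in Appendix A. We apply the lemma conditionally on the outer sample. Its first inequality gives $\mathbb E[w;\,w\ge M]\le4B(M)+12/M$. Summing over dyadic ranges of $w$, we obtain for $0<\tau\le1$

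$$B(M)=\mathcal O(M^{-\tau})\quad\Longrightarrow\quad\mathbb E[w^p]<\infty\ \text{ for }1\le p<1+\tau.\tag{3}$$

## 3. Double-loop Monte Carlo with sample-centered importance sampling

### 3.1. The sample-centered (DLMCSC) estimator

The DLMCSC estimator is (1) with $\tilde\pi_n=\mathcal N(\theta_n,\Sigma(\theta_n))$. Its work is proportional to $N(M+N_{jac})$. For independent standard normal vectors $z,u_1,u_2,\dots$ in $\mathbb R^d$, define

$$\beta_d(M)=\mathbb E\Big[-\log\frac1M\sum_{m=1}^Mw_z(u_m)\Big],\qquad w_z(u)=e^{z\cdot u-|z|^2/2}.$$

**Proposition 1.** *If $g$ is affine, then DLMCSC has bias $B(M)=\beta_d(M)$ for every $N_e$. As $M\to\infty$,*

$$\beta_d(M)\sim c_d\,M^{-1/\varphi}(\log M)^{d/2-1},\qquad c_d=\frac{\pi}{5^{d/4}\,\Gamma(d/2)\,\varphi\sin(\pi/\varphi)}.\tag{4}$$

*Moreover, $N\,\mathbb V[\mathcal I]\to C_1$ and $\mathbb V[\Delta_M]\asymp\beta_d(M)$.*

The proof is in Appendix B. The golden ratio appears because the log-weight at a posterior draw is a Gaussian quadratic form whose matrix is the Fibonacci matrix. For fixed $z$, the sum in $\beta_d$ is a normalized partition function of the random energy model [10]. Here its inverse temperature $|z|$ is random, and (4) is the average over that randomness.

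### 3.2. Optimal setting for the DLMCSC estimator

Let $g$ be affine and nonconstant, so that $C_1>0$. By (2) and (4), the leading term of the work depends on $\kappa$ through $\kappa^{-2}(1-\kappa)^{-\varphi}$. Hence, as $\mathrm{TOL}\to0$,

$$\kappa^*\to\frac2{2+\varphi}=1-\frac1{\sqrt5},\qquad N^*\sim\frac{C_\alpha^2C_1}{(\kappa^*\mathrm{TOL})^2},\qquad M^*\sim\Big(\frac{\sqrt5\,c_d}{\mathrm{TOL}}\Big)^{\varphi}\big(\varphi|\log\mathrm{TOL}|\big)^{\varphi(d/2-1)} .$$

The minimal work is

$$W^*\asymp\mathrm{TOL}^{-2-\varphi}\,|\log\mathrm{TOL}|^{\varphi(d/2-1)} .$$

For the multilevel estimator with finest size $M$, the optimal allocation of samples (see [6]) has work of order

$$M+(\kappa\,\mathrm{TOL})^{-2}\Big(1+\sum_{2^\ell<M}\sqrt{2^\ell\,\mathbb V[\Delta_{2^\ell}]}\Big)^2 .$$

By Proposition 1, the summands eventually grow geometrically, so the square is of order $M\beta_d(M)$. Imposing the bias constraint gives

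$$W^*_{ml}\asymp\mathrm{TOL}^{-1-\varphi}\,|\log\mathrm{TOL}|^{\varphi(d/2-1)} .$$

The familiar work exponents $3$ and $2$ thus become $3.618\ldots$ and $2.618\ldots$

**Remark 1.** Widening the sampling density can make the variance finite, but not small. In the linear model, draw $\tilde\theta=\theta_0+\Sigma^{1/2}u$, where $u$ has any fixed positive density $k$. By the Cauchy–Schwarz inequality,

$$\mathbb E[w^2]=(4\pi)^{-d/2}\int\frac{\mathcal N(u;0,\frac32\mathrm{Id})}{k(u)}\,du\ge3^{d/2},$$

with equality for $k=\mathcal N(0,3\,\mathrm{Id})$. Second moments of this type also govern the Metropolis–Hastings importance sampler of [11].

### 3.3. Nonlinear models

One might hope that a posterior with lighter than Gaussian tails would improve the rate. It does not.

**Proposition 2.** *Assume (A) and fix any $N_e\ge1$. The DLMCSC weights satisfy $\mathbb E[w^p]=\infty$ for every $p>\varphi$, and*

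$$\limsup_{M\to\infty}M^\tau B(M)=\infty\qquad\text{for every }\tau>1/\varphi .$$

The proof is in Appendix C. In particular, the moment hypotheses of [3, 4, 6] fail for this center in every such model.

For small noise, the linear law holds over a long range of $M$.

**Proposition 3.** *Assume (B). If $N_e\to\infty$ and $M=M(N_e)\ge1$ satisfies $(\log M)^3/N_e\to0$, then the DLMCSC bias satisfies $B(M)/\beta_d(M)\to1$.*

The proof is in Appendices D and E. The range includes fixed $M$ and every power of $N_e$. Within it, the leading bias is independent of the forward model, and therefore of the design. It cancels when two designs are compared, and it can be tabulated without any forward solve. The shortcut can therefore be poor for evaluating $I$ and still be useful for ranking designs.

## 4. Double-loop Monte Carlo with one Gauss–Newton step

### 4.1. The Gauss–Newton (DLMCGN) estimator

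The Jacobian needed for $\Sigma(\theta_n)$ also gives, with no further forward solve, the point

$$\theta_n^+=\theta_n+\Sigma(\theta_n)\big(N_eJ(\theta_n)^T(\bar y_n-g(\theta_n))-\theta_n\big).$$

The DLMCGN estimator is (1) with $\tilde\pi_n$ the multivariate Student density with location $\theta_n^+$, scale matrix $\Sigma(\theta_n)$, and $\nu=8+\sqrt{N_e}$ degrees of freedom.

This choice of $\nu$ adds to the Gaussian log-density a quartic term with coefficient of order $N_e^{-1/2}$. The linearization error is cubic with a coefficient of the same order, so the quartic term controls it without changing the order of accuracy.

### 4.2. Optimal setting for the DLMCGN estimator

**Proposition 4.** *Assume (B). There is a constant $C$, depending only on $d$, $q$ and the bounds in (B), such that DLMCGN satisfies, for all $N,M,N_e\ge1$,*

$$B(M)\le\frac C{MN_e},\qquad\mathbb V[\mathcal I]\le\frac CN,\qquad\mathbb V[\Delta_M]\le\frac C{(MN_e)^2}.$$

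The proof is in Appendices D and F. For $\mathrm{TOL}\le1$, the constraints (2) are met with $N=\mathcal O(\mathrm{TOL}^{-2})$ and $M=\lceil2C/(N_e\mathrm{TOL})\rceil$. In the multilevel allocation, the summands are now bounded by a decaying geometric sequence. Hence, uniformly in $N_e$,

$$W^*=\mathcal O\big(\mathrm{TOL}^{-2}+N_e^{-1}\mathrm{TOL}^{-3}\big),\qquad W^*_{ml}=\mathcal O(\mathrm{TOL}^{-2}).$$

## 5. Examples

### 5.1. Example 1: Linear scalar model

The first example of [3] is linear with a normal prior and $d=1$. The MAP-centered weights equal one, so a single inner sample gives zero bias. With the sample as center, (4) gives

$$B(M)\sim c_1M^{-1/\varphi}(\log M)^{-1/2},\qquad c_1\approx0.786,$$

for every design and every $N_e$.

### 5.2. Example 2: Nonlinear scalar model

Let $g(\theta)=\theta+\tanh\theta$, which satisfies (B). For fixed data,

$$\log\pi(\theta|Y)=-(1+N_e)\theta^2/2+\mathcal O(1+|\theta|).$$

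The sampling density $\mathcal N(\mu,\Sigma(\mu))$ therefore gives $\mathbb E_0[w^p]=\infty$ whenever

$$(p-1)\big(1+N_eg'(\mu)^2\big)>p\,(1+N_e).$$

We have $g'(0)=2$. Both $\mu=\theta_0$ and $\mu=\hat\theta$ fall in any neighborhood of zero with positive probability. For the MAP estimate, this follows from $\hat\theta^2\le N_e\bar y^2$, which is obtained by comparing the posterior density at $\hat\theta$ and at zero.

By (3), neither DLMCSC nor DLMCIS has bias $\mathcal O(M^{-\tau})$ for any

$$\tau>\frac{1+N_e}{3N_e}.$$

For $N_e=10$, the bias exponent of the MAP-centered method is thus at most $11/30$, whereas DLMCGN has bias $\mathcal O(1/M)$. The example also shows that Proposition 3 needs some restriction on $M$.

## Conclusion

Centering the Laplace density at the outer sample changes the convergence rate. The bias exponent is $1/\varphi$ for linear models and is never larger under assumption (A). For regular identifiable models with small noise, the leading bias depends only on $d$ and $M$. One Gauss–Newton step with Student tails restores the rate $1/M$ and gains a factor $1/N_e$, at the same cost in forward solves. These results concern Gaussian priors and noise, and we have not tracked how the constants in Propositions 3 and 4 depend on the dimension.

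## Appendix A. The logarithm of an average of weights

*Proof of Lemma 1.* For $t>0$, put

$$r(t)=M\,\mathbb E\big[e^{-tw/M}-1+tw/M\big]\in[0,t],\qquad h=t-r\in[0,M].$$

Then $\Lambda(t):=\mathbb Ee^{-t\bar w_M}=(1-h/M)^M$. We use Frullani's formula $-\log x=\int_0^\infty(e^{-tx}-e^{-t})\,dt/t$. Its integrand has constant sign in $t$, so Tonelli's theorem applies to the positive and negative parts. This gives

$$b:=\mathbb E[-\log\bar w_M]=\int_0^\infty\big(\Lambda(t)-e^{-t}\big)\frac{dt}t,\qquad a=\int_0^\infty e^{-t}r(t)\frac{dt}t .$$

*Lower bound.* We have $e^h\Lambda\ge(1-h^2/M^2)^M\ge1-t^2/M$. Hence

$$\Lambda\ge e^{-t}(1+r)(1-t^2/M)\ge e^{-t}(1+r)-e^{-t}(1+t)t^2/M,$$

the first inequality being trivial for $t^2>M$. Integration yields $b\ge a-3/M$.

*Upper bound.* Since $e^{-x}-1+x\le\min(x,x^2)$, we have $r(t)\le4a\max(t,t^2)$. Also, for $T\ge1$,

$$\int_T^\infty\Lambda\,\frac{dt}t\le\Lambda(T)^{1-1/M}\int_1^\infty\mathbb Ee^{-tw/M}\frac{dt}t\le\Lambda(T)^{1/2}\big(1+\log M+\mathbb E\log^-w\big).\tag{A.1}$$

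If $a\ge1/8$, take $T=1$ and use $\Lambda-e^{-t}\le t$ on $[0,1]$. This proves the upper bound, and the probability bound is trivial.

If $a<1/8$, take $T=1/(8a)$. On $[0,T]$ we have $r\le t/2$, and so

$$\Lambda\le e^{-t+r}\le e^{-t}(1+r)+r^2e^{-t/2}.$$

This interval contributes at most $a+Ca^2$ to $b$. The rest is bounded by (A.1), with $\Lambda(T)^{1/2}\le e^{-T/4}\le Ca^4$. Finally,

$$\mathbb P(\bar w_M<1/4)\le e^{T/4}\Lambda(T)\le e^{-T/4}\le Ca^4.\qquad\square$$

## Appendix B. Bias and variance for linear models

*Proof of Proposition 1.* The posterior is $\mathcal N(\hat\theta,\Sigma)$, and $\theta_0$ has this law given $Y$. Thus $z=\Sigma^{-1/2}(\hat\theta-\theta_0)$ and $u_m=\Sigma^{-1/2}(\tilde\theta_m-\theta_0)$ are independent standard normal vectors, and $w_m=w_z(u_m)$. This proves $B=\beta_d$.

*Leading term.* Let $a_M(z)=\mathbb E_0[wf(w/M)]$. Weighting by $w_z$ shifts the mean of $u$ to $z$. For an independent standard normal vector $x$, we therefore have

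$$a_M(z)=\mathbb E_0f(e^X/M),\qquad X=\log w_z(z+x)=\tfrac12|z|^2+z\cdot x .$$

In each pair of coordinates $(z_j,x_j)$, the form $2X$ has the matrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, with eigenvalues $\varphi$ and $-1/\varphi$. Hence $X$ has the law of $\varphi\xi-\xi'/\varphi$, where $\xi,\xi'$ are independent Gamma variables of shape $k=d/2$ and scale one. Its density at $s>0$ is

$$\rho(s)=\frac{e^{-s/\varphi}}{\varphi^k\Gamma(k)}\,\mathbb E\big[(s+\xi'/\varphi)^{k-1}e^{-\xi'/\varphi^2}\big]\sim\frac{s^{k-1}e^{-s/\varphi}}{5^{k/2}\,\Gamma(k)}\quad(s\to\infty).$$

Here we used dominated convergence and $\varphi(1+\varphi^{-2})=\sqrt5$.

Put $L=\log M$. The event $X\le1$ contributes $\mathcal O(1/M)$, so

$$\mathbb E\,a_M(z)=\mathcal O(1/M)+\int_{1-L}^\infty f(e^t)\rho(L+t)\,dt .$$

The ratio $\rho(L+t)/\rho(L)$ tends to $e^{-t/\varphi}$. It is at most $C(1+|t|)^{|k-1|}e^{-t/\varphi}$ when $L\ge1$ and $L+t\ge1$. Since $f(e^t)\le\min(1,e^t)$ and $0<1/\varphi<1$, dominated convergence gives

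$$\frac{\mathbb E\,a_M(z)}{\rho(L)}\to\int_0^\infty\frac{f(s)\,ds}{s^{1+1/\varphi}}=\int_0^1t^{1/\varphi}dt\int_0^\infty\frac{s^{-1/\varphi}}{1+s}\,ds=\frac\pi{\varphi\sin(\pi/\varphi)} .$$

*Remainder.* The bound $f(s)\le s^{1/3}$ gives $a_M(z)\le M^{-1/3}e^{2|z|^2/9}$. As $4/9<1/2$,

$$\mathbb E\big[a_M(z)^2(1+|z|)^4\big]\le CM^{-2/3}.\tag{B.1}$$

Moreover, $\mathbb E_0\log^-w\le|z|+|z|^2/2$. Lemma 1 now gives

$$\beta_d(M)=\mathbb E\,a_M(z)+\mathcal O(M^{-2/3}\log M).$$

Since $2/3>1/\varphi$, this proves (4).

*Variances.* Let $\psi(s)=s-1-\log s\ge0$, so that $\mathbb E\psi(\bar w_M)=\beta_d(M)$. For $s\ge1/4$ we have $\log^2s\le C\psi(s)$. By convexity,

$$\mathbb E_0(\log^-\bar w_M)^4\le\mathbb E_0(\log^-w)^4\le C(1+|z|)^8.$$

The Cauchy–Schwarz inequality and Lemma 1 give

$$\mathbb E_0[\log^2\bar w_M;\ \bar w_M<1/4]\le Ca_M(z)^2(1+|z|)^4.$$

With (B.1), we conclude that $\mathbb E\log^2\bar w_M\le C\beta_d(M)$. This yields both $N\mathbb V[\mathcal I]\to C_1$ and $\mathbb E\Delta_M^2\le C\beta_d(M)$.

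For the lower bound, note that $\Delta_M\ge\log(5/4)$ if $\bar w_M\ge8$ and $\bar w'_M\le2$. These two events are conditionally independent, and the second has conditional probability at least $1/2$. With $s=\mathbb P(w\ge8M\mid z)\le1/(8M)$, the first has conditional probability at least $1-(1-s)^M\ge Ms/2$. Finally,

$$M\,\mathbb Es=\mathbb E[Me^{-X};\,e^X\ge8M]\ge\tfrac1{16}\mathbb P(8M\le e^X\le16M)\ge c\rho(L).$$

Thus $\mathbb E\Delta_M^2\ge c\beta_d(M)$, whereas $(\mathbb E\Delta_M)^2=(\beta_d(M)-\beta_d(2M))^2=o(\beta_d(M))$. $\square$

## Appendix C. The bound on the exponent for nonlinear models

Here and below, we put

$$G(\theta)=\big(\theta,\sqrt{N_e}\,g(\theta)\big),\qquad y=\big(0,\sqrt{N_e}\,\bar y\big).$$

Then $\pi(\theta|Y)\propto\exp(-|G(\theta)-y|^2/2)$ and $\Sigma^{-1}=\nabla G^T\nabla G$.

*Proof of Proposition 2.* By (3) and $1+1/\varphi=\varphi$, it suffices to show that $\mathbb E[w^p|Y]=\infty$ for every $Y$ and every $p>\varphi$. Since $\theta_0$ is a posterior draw,

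$$\mathbb E[w^p|Y]=c\iint\det\Sigma(\theta_0)^{(p-1)/2}\,e^{\Psi(\theta_0,\theta)/2}\,d\theta_0\,d\theta,\tag{C.1}$$

where $c>0$ depends on $Y$ and

$$\Psi(\theta_0,\theta)=(p-1)|\nabla G(\theta_0)(\theta-\theta_0)|^2-p\,|G(\theta)-y|^2-|G(\theta_0)-y|^2 .$$

Fix a unit vector $v$. The two curves $t\mapsto G(\pm tv)$, $t\ge0$, have speed at least one. Let $t_\pm(r)\le r$ be the parameter at which the arc length equals $r$. For either sign, consider the pair

$$\theta_0=\pm t_\pm(r)\,v,\qquad\theta=\mp t_\mp(r/\varphi)\,v.$$

It satisfies $|G(\theta_0)-y|\le r+C$ and $|G(\theta)-y|\le r/\varphi+C$. Since $t_\pm'$ is the reciprocal of the speed,

$$|\nabla G(\theta_0)(\theta-\theta_0)|=\frac{t_\pm(r)+t_\mp(r/\varphi)}{t_\pm'(r)}.\tag{C.2}$$

Let $0<\lambda<\varphi$. We claim that there are arbitrarily large $r$ for which (C.2) is at least $\lambda r$ for one of the two signs. Suppose not, and put $T=t_++t_-$. Adding the inequalities for the two signs gives, for all $r$ beyond some $r_0>0$,

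$$\lambda rT'(r)>T(r)+T(r/\varphi).$$

Because $\lambda<1+1/\varphi$, there is $s>1$ with $\lambda s<1+\varphi^{-s}$. Choose $m>0$ such that $T(r)>mr^s$ on $[r_0/\varphi,r_0]$. If $r_1>r_0$ were the first point with $T(r_1)=mr_1^s$, then

$$\lambda s\,mr_1^s\ge\lambda r_1T'(r_1)>T(r_1)+T(r_1/\varphi)\ge(1+\varphi^{-s})\,mr_1^s,$$

which is impossible. Hence $T(r)>mr^s$ for all $r\ge r_0$. This contradicts $T(r)\le2r$ and proves the claim.

At the pairs given by the claim,

$$\Psi\ge\big((p-1)\lambda^2-p\varphi^{-2}-1\big)r^2-\mathcal O(r).$$

As $\lambda\uparrow\varphi$, the coefficient of $r^2$ tends to $\sqrt5\,(p-\varphi)>0$. Thus there is $c'>0$ such that, for arbitrarily large $r$, we have $\Psi\ge2c'r^2$ at a pair with $|\theta_0|,|\theta|\le r$.

By (A), both $|\nabla\Psi|$ and $\det\Sigma^{-1}$ are at most $e^{o(r^2)}$ for $|\theta_0|,|\theta|\le r+1$. Therefore $\Psi\ge c'r^2$ on a ball in $\mathbb R^{2d}$ of radius $e^{-o(r^2)}$. The integral (C.1) is at least $e^{c'r^2/2-o(r^2)}$ for arbitrarily large $r$, and so it is infinite. $\square$

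## Appendix D. Linearization of the posterior at the outer sample

Assume (B) and put $\sigma=N_e^{-1/2}$. From now on, constants depend only on $d$, $q$ and the bounds in (B).

The residual $\eta=y-G(\theta_0)=(-\theta_0,\sqrt{N_e}\,\bar\epsilon)$ is standard normal in $\mathbb R^{d+q}$, where $\bar\epsilon$ is the average error. The eigenvalues of $\Sigma=\Sigma(\theta_0)$ lie between $c\sigma^2$ and $C\sigma^2$, and the matrix $Q=\nabla G(\theta_0)\Sigma^{1/2}$ has orthonormal columns. Write

$$\theta=\theta_0+\Sigma^{1/2}u,\qquad G(\theta)-G(\theta_0)=Qu+R(u),\qquad z=Q^T\eta,\qquad v=u-z .$$

The point $u=z$ is the Gauss–Newton point $\theta_0^+$. By (B), the map $u\mapsto Qu+R(u)$ is $C$-Lipschitz, and

$$|Qu+R(u)|\ge c|u|,\qquad|R(u)|\le C\min(|u|,\sigma|u|^2).$$

The posterior density of $u$ is $(2\pi)^{-d/2}e^{-\Phi}/Z$, where $Z$ is the normalizing constant and

$$\Phi=\tfrac12|Qu+R-\eta|^2-\tfrac12|\eta-Qz|^2=\tfrac12|v|^2+D,\qquad D=R\cdot(Qu-\eta)+\tfrac12|R|^2 .$$

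Since $|z|\le|\eta|$, there are constants $C_0,c_0,K$, with $c_0K^2\ge1$, such that

$$|D|\le C_0\sigma(|v|^3+|\eta|^3),\qquad-\tfrac12|\eta|^2\le\Phi\le C(|v|^2+|\eta|^2),\tag{D.1}$$

$$\Phi\ge c_0|v|^2\quad\text{if }|v|\ge K|\eta|.\tag{D.2}$$

We also need the estimate

$$|\log Z|\le C\sigma(1+|\eta|)^3.\tag{D.3}$$

*Proof of (D.3).* The number $Z$ is the mean of $e^{-D}$ for standard normal $v$. Jensen's inequality and (D.1) give the lower bound on $\log Z$.

For the upper bound, put $\delta=1/(4C_0K)$. By (D.1) and (D.2), $\log Z\le C(1+|\eta|)^2$, which suffices when $1+|\eta|\ge\delta/\sigma$.

Otherwise, (D.2) shows that the region $|v|\ge K\delta/\sigma$ contributes at most $C\sigma$ to $Z$. On its complement, $C_0\sigma|v|^3\le|v|^2/4$, and so

$$e^{-D}\le e^{C_0\sigma|\eta|^3}\big(1+C_0\sigma|v|^3e^{|v|^2/4}\big).$$

Hence $Z\le(1+C\sigma)e^{C_0\sigma|\eta|^3}$. $\square$

## Appendix E. The DLMCSC bias for small noise

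*Proof of Proposition 3.* Under the sampling density, $u$ is standard normal and independent of $\eta$, and

$$\log w=\log w_z(u)-D-\log Z.$$

In particular, $\mathbb E_0|\log w|\le C(1+|\eta|)^3$.

Given $\theta_0$, the vector $z$ has law $\mathcal N(-\Sigma^{1/2}\theta_0,\mathrm{Id}-\Sigma)$. Let $\zeta$ be an independent standard normal vector in $\mathbb R^d$. Then $z'=z+\Sigma^{1/2}(\theta_0+\zeta)$ is exactly standard normal, and $|z'-z|\le C\sigma(|\eta|+|\zeta|)$. By (D.1) and (D.3),

$$|\log w-\log w_{z'}(u)|\le C\sigma(1+|u|+|\eta|+|\zeta|)^3.\tag{E.1}$$

Passing to subsequences, we may assume that $M$ is constant or tends to infinity. If it is constant, (E.1) gives

$$|B(M)-\beta_d(M)|\le C\sigma\,\mathbb E\big(1+\max_{m\le M}|u_m|+|\eta|+|\zeta|\big)^3\to0.$$

This suffices because $\beta_d(M)>0$.

Now let $L=\log M\to\infty$ with $\sigma L^{3/2}\to0$. The event $\mathcal A=\{|\eta|^2+|\zeta|^2\le16L\}$ has probability $1-\mathcal O(M^{-4})$. On $\mathcal A$, we have $Z\to1$ uniformly. By (D.2), there is a constant $K_1$ such that, on $\mathcal A$, both the posterior and $\mathcal N(z',\mathrm{Id})$ give mass $\mathcal O(1/M)$ to $\{|u|>K_1\sqrt L\}$. For the remaining $u$, (E.1) gives $w/w_{z'}\to1$ uniformly.

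The function $f$ is increasing and at most one, and concavity gives $f(\lambda x)\le\lambda f(x)$ for $\lambda\ge1$. Therefore $a=\mathbb E_0[wf(w/M)]$ satisfies, uniformly on $\mathcal A$,

$$a=(1+o(1))\,a_M(z')+\mathcal O(1/M).$$

Off $\mathcal A$ we use $a\le1$, $a_M\le1$ and the Cauchy–Schwarz inequality. With Appendix B, and in particular (B.1), we obtain

$$\mathbb Ea\sim\beta_d(M),\qquad\mathbb E\big[a^2(L+\mathbb E_0\log^-w)\big]=\mathcal O(L^{3/2}M^{-2/3})=o(\beta_d(M)).$$

Lemma 1 completes the proof. $\square$

## Appendix F. Bias and variance of the DLMCGN estimator

*Proof of Proposition 4.* Now $v$ is independent of $\eta$ and has density $\gamma_\nu(2\pi)^{-d/2}e^{-S(v)}$, where

$$S(v)=\frac{\nu+d}2\log\Big(1+\frac{|v|^2}\nu\Big),\qquad\gamma_\nu=\frac{\Gamma((\nu+d)/2)}{\Gamma(\nu/2)(\nu/2)^{d/2}}.$$

We have $1\le\sigma\nu\le9$, and Stirling's formula gives $|\log\gamma_\nu|\le C\sigma$. The weight satisfies

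$$\log w=S-\Phi-\log Z-\log\gamma_\nu.$$

Since $|S-|v|^2/2|\le C\sigma(|v|^2+|v|^4)$ and $S\ge0$, Appendix D gives

$$|\log w|\le C\sigma(1+|v|+|\eta|)^4,\qquad\log^-w\le C\big(|v|^2+(1+|\eta|)^3\big).\tag{F.1}$$

*Step 1: an upper bound independent of $v$.* We show that

$$\log w\le C\sigma(1+|\eta|)^3.\tag{F.2}$$

By (D.3), it is enough to bound $S-\Phi$. Choose $K_2$ such that $d\log(1+x)\le c_0x$ for $x\ge K_2$. Three cases cover all $v$.

- If $|v|\le K|\eta|$, then $S-\Phi\le d|v|^2/(2\nu)+|D|\le C\sigma(1+|\eta|)^3$.
- If $|v|\ge K|\eta|$ and $|v|^2\ge K_2\nu$, then $S\le c_0|v|^2\le\Phi$.
- If $|v|^2\le K_2\nu$, we use $\log(1+x)\le x-cx^2$ on $[0,K_2]$ to obtain
$$S-\Phi\le\sigma\big(C|v|^2+C|v|^3-c|v|^4+C|\eta|^3\big)\le C\sigma(1+|\eta|)^3.$$

*Step 2: large residuals.* We show that

$$\log w\le C+|\eta|^2/64.\tag{F.3}$$

For a sufficiently small constant $\delta>0$, this follows from (F.2) when $1+|\eta|\le\delta\nu$. Suppose then that $\nu<(1+|\eta|)/\delta$.

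The minimum of $|Qu+R(u)-\eta|$ is at most $|\eta|$, which is its value at $u=0$. By the Lipschitz bound, $\Phi\le\min\Phi+C$ on the ball of radius $1/(1+|\eta|)$ around a minimizer. The posterior density is therefore at most $C(1+|\eta|)^de^{\min\Phi-\Phi}$. As $\log(1+x^2)\le x$ for $x\ge0$, we also have $S\le d\sqrt\nu\,|v|$. Thus

$$\log w\le C+d\log(1+|\eta|)+d\sqrt\nu\,|v|-(\Phi-\min\Phi).$$

If $|v|\le K|\eta|$, the last two terms total at most $C\sqrt\nu\,|\eta|$. Otherwise, $\min\Phi\le|\eta|^2/2$ and (D.2) give $\Phi-\min\Phi\ge c_0|v|^2/2$, so they total at most $C\nu$. In both cases $\log w\le C(1+|\eta|)^{3/2}$, which implies (F.3).

*Step 3: moments of the weights.* We claim that

$$\mathbb E(w-1)^8\le C\sigma^8,\qquad\mathbb E(\log^-w)^4\le C.\tag{F.4}$$

For $\nu\ge33$, the moments of $|v|$ of order 32 are uniformly bounded. The first estimate then follows from $|w-1|\le|\log w|\max(1,w)$, (F.1) and (F.3). For $\nu<33$, it follows from (F.3) alone, because $\sigma$ is bounded below. The second estimate follows from (F.1), since $\mathbb E|v|^8$ is uniformly bounded for $\nu\ge9$.

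*Step 4: averaging.* The Marcinkiewicz–Zygmund inequality, applied conditionally, gives

$$\mathbb E(\bar w_M-1)^8\le CM^{-4}\,\mathbb E(w-1)^8\le C(MN_e)^{-4}.$$

By convexity and (F.4), $\mathbb E(\log^-\bar w_M)^4\le C$. The function $\psi(s)=s-1-\log s$ satisfies $\psi(s)\le C(s-1)^2(1+\log^-s)$, so the Cauchy–Schwarz inequality yields

$$\mathbb E\,\psi(\bar w_M)^2\le C(MN_e)^{-2}.$$

The bounds on $B(M)$ and $\mathbb V[\Delta_M]$ follow, because

$$B(M)=\mathbb E\psi(\bar w_M),\qquad0\le\Delta_M\le\tfrac12\big(\psi(\bar w_M)+\psi(\bar w'_M)\big).$$

It remains to bound $\mathbb V[\mathcal I]$. From $\log s=s-1-\psi(s)$ we get $\mathbb E\log^2\bar w_M\le C/(MN_e)$. Evaluating the posterior density at $u=0$ gives

$$\log\frac{p(Y|\theta_0)}{p(Y)}=\tfrac12|\theta_0|^2-\tfrac12|z|^2-\log Z-\tfrac12\log\det\Sigma .$$

The quantity $\log\det\Sigma+d\log N_e$ is bounded, and $|\theta_0|,|z|\le|\eta|$. With (D.3), this gives $C_1\le C$. Hence $N\,\mathbb V[\mathcal I]\le2C_1+2\,\mathbb E\log^2\bar w_M\le C$. $\square$
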